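\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\Exp}{\mathbb E}
\newcommand{\rng}[2]{\langle #1,\,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Preemptive Online Partitioning with Arbitrary Weights:\\
Below Ratio Two for Many Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preemptive online partitioning, a sequence of weights arrives one by one and has to be kept divided into $p$ contiguous blocks, with the heaviest block as light as possible. Separators can be removed at any time, but can be inserted only after the current request. Konrad and Tonoyan obtained competitive ratio $2$ in general, and about $1.68$ when $p$ is a large power of two and all weights are small.

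We show that neither small weights nor powers of two are needed to get below $2$. For every $\varepsilon>0$ and all sufficiently large $p$, we give a deterministic $(1.8+\varepsilon)$-competitive algorithm for arbitrary weights. The constant $1.68$ itself cannot be extended to this setting: for every $p\ge5$, we prove a deterministic lower bound of $(1+\sqrt{33})/4>1.686$.

For the continuous version of the problem, whose optimal deterministic ratio is known to tend to $\ln 4$, we prove an upper bound of $\ln4+O(\log p/p)$.
\end{abstract}

\section{Introduction}
An online algorithm that divides a growing data set into a fixed number of parts must eventually merge some of them. Merging two equal parts doubles their size, so $2$ is the competitive ratio of the obvious strategies. Better strategies prepare parts of carefully staggered sizes. This requires that the data can be cut almost anywhere. In this paper, we ask whether ratio $2$ can still be beaten when the data comes in indivisible pieces whose sizes are chosen by an adversary.

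\mypara{Partitioning Weighted Sequences}
Konrad and Tonoyan~\cite{kt17} introduced the preemptive online problem \textsc{Part}. Positive integers arrive online, and the algorithm maintains at most $p-1$ separators so as to minimize the weight of a heaviest block. They gave a deterministic $2$-competitive algorithm and a deterministic lower bound of $4/3$. Their main result is a scheme of ratio $1.68+O(1/p)$, for $p$ a power of two, for the continuous version \textsc{Flow}, in which a separator can be placed at any moment. It carries over to \textsc{Part} with an error term that is small only if every request is small compared with the optimum.

\mypara{Flows and Checkpoints}
\textsc{Flow} is the online checkpointing problem of Ahlroth, Pottonen and Schumacher~\cite{aps13}, under the maximum distance measure and with $p-1$ checkpoints. Bringmann, Doerr, Neumann and Sliacan~\cite{bdns13} achieved ratio $1.59+O(1/p)$ for all $p$, and $\ln4+O(1/\log p)$ when $p-1$ is a power of two. Bar-On et al.~\cite{b20} proved that the optimal deterministic ratio tends to $\ln4\approx1.386$. This settles the leading constant for small weights. For arbitrary weights and large $p$, the best deterministic bounds we are aware of remained $\ln 4-o(1)$ and $2$.

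\mypara{Our Results}
Our main result is a deterministic $(1.8+\varepsilon)$-competitive algorithm for \textsc{Part} with arbitrary weights, for every $p\ge p_0(\varepsilon)$ (\textbf{Theorem~\ref{thm:main}}). Some loss against $1.68$ is unavoidable: for $p\ge5$, no deterministic algorithm has ratio below $(1+\sqrt{33})/4\approx1.686$ (\textbf{Theorem~\ref{thm:lb}}). The asymptotic ratio, previously located in $[1.386,2]$, thus lies in $[1.686,1.8]$, and \textsc{Part} is strictly harder than \textsc{Flow}. We do not close the remaining gap. Our $p_0(\varepsilon)$ is very large, and we make no claims about time or memory. Last, for \textsc{Flow} we prove ratio $\ln4+O(\log p/p)$ (\textbf{Theorem~\ref{thm:flow}}). To our knowledge, the earlier error terms were of order $1/\log p$.

\mypara{Techniques}
We first solve an offline problem: find nested partitionings of a sequence that are good for all bottleneck values at once. We take a randomly scaled and shifted dyadic subdivision, round it to the requests, and improve it by tree rotations. With blocks that are $1.8$ times heavier, this needs in expectation no more separators than the optimum, up to a lower-order term. It needs noticeably fewer unless the sequence is \emph{rigid}, meaning that even a $1.7$ times larger bottleneck saves almost no blocks.

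The online algorithm buffers short segments and derandomizes this construction over them. This costs $o(p)$ additional separators, which are available unless the input is rigid. On a rigid input, no separator can be wasted. However, the exact position of most separators is then irrelevant, so a few stored positions suffice to switch to an optimal greedy partitioning. We follow that partitioning until the input stops being rigid.

\mypara{Further Related Work}
Offline, \textsc{Part} can be solved in linear time~\cite{f91}. Konrad and Kozma~\cite{kk14} studied it in the streaming model, and we borrow the idea of running the greedy algorithm for geometrically spaced bottleneck values. Random shifts and random scales are standard tools for hierarchical decompositions~\cite{a98,frt04}, and a random scale is used in~\cite{kt17} for $p=2$. Our scheme for \textsc{Flow} is a variant of the geometric schemes of~\cite{bdns13,b20}. Only the error bound is new.

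\mypara{Outline}
Section~\ref{sec:prelim} fixes the model and notation, and Section~\ref{sec:lb} contains the lower bound. We construct the nested partitionings in Section~\ref{sec:nested} and the online algorithm in Section~\ref{sec:online}. Section~\ref{sec:flow} treats \textsc{Flow}.

\section{Preliminaries}\label{sec:prelim}
\mypara{Online Model}
We use the model defined in~\cite{kt17}. After seeing a request, the algorithm may remove separators and may insert one directly after that request. At most $p-1$ separators are installed at any time. Let $\OPT$ be the optimal bottleneck value of the input seen so far. An algorithm is $c$-competitive if after each request all its blocks weigh at most $c\cdot\OPT$.\footnote{The $2$-competitive algorithm of~\cite{kt17}, as written, may also cut directly \emph{before} the request it has just seen. Our algorithm does not need this freedom, and our lower bound does not allow it.} In \textsc{Flow}, the input at time $T$ is $[0,T]$ and $\OPT=T/p$. The ratio is measured after a warm-up time $t_0>0$.

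\mypara{Notation}
We lay out the requests as consecutive intervals of $[0,W]$ and call their endpoints \emph{boundaries}. For $B$ at least the largest request, $N(B)$ is the least number of blocks of weight at most $B$ that the sequence can be divided into. We put
\[F(B)=N(B)-N(1.7B).\]
A subscript names the sequence where necessary. We use three elementary facts.
\begin{enumerate}
\item[(P1)] The greedy algorithm $\textsc{Probe}(B)$ creates maximal blocks of weight at most $B$ from left to right. Its $k$th block ends no earlier than the $k$th block of any partitioning with bottleneck at most $B$. In particular, it creates $N(B)$ blocks.
\item[(P2)] For a concatenation, $N_Y(B)+N_{Y'}(B)-1\le N_{YY'}(B)\le N_Y(B)+N_{Y'}(B)$.
\item[(P3)] Let $X'$ arise from $X$ by keeping only some boundaries, including $0$ and $W$. Then $N_{X'}\ge N_X$. If every boundary has a kept boundary at most $d$ to its left, then $N_{X'}(B+d)\le N_X(B)$, by rounding all separators to the left.
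\end{enumerate}

\section{A $1.686$ Lower Bound for Arbitrary Weights}\label{sec:lb}
An algorithm needs a separator after the current request to protect itself against the next one. We force it to pay for such a separator with two merges that the optimum later avoids.

\begin{theorem}\label{thm:lb}
For $p\ge5$, every deterministic preemptive online algorithm for \textsc{Part} has competitive ratio at least $c^*=(1+\sqrt{33})/4$.
\end{theorem}
\begin{proof}
Suppose an algorithm is $c$-competitive with $c<c^*$. Choose a rational $a$ with $\max\{c,1.5\}<a<c^*$, and put $v=a-1$ and $z=a-\frac12>1$. Since $c^*(c^*-\frac12)=2$, we have $cz<2$. All weights below can be scaled to integers. Start with the $p+1$ requests
\[1,\ v,\ \tfrac12,\ \tfrac12,\ v,\ \underbrace{1,\dots,1}_{p-4}.\]
Here $\OPT=1$, so the only possible blocks with more than one request are $(v,\frac12)$, $(\frac12,\frac12)$ and $(\frac12,v)$.

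The next request is $z$. Pairing each $v$ with a half shows that then $\OPT=z$, so every block must weigh less than $2$. As $1+z>2$, the algorithm must have had a separator after request $p+1$. It therefore had at most $p-1$ nonempty blocks at that time. These were necessarily $1,z,z,1,\dots,1$, with all separators in use. After appending $z$, any two adjacent blocks weigh at least $2$ together. Hence no separator can be moved behind $z$.

The last request is $a$. The blocks $(1,v)$, $(\frac12,\frac12)$, $(v,1)$ and $p-3$ singletons show that $\OPT=a$. The algorithm has a block of weight at least $z+a=2a-\frac12$. This exceeds $a^2>ca$, because $1.5<a<1+1/\sqrt2$. We have a contradiction.
\end{proof}

\section{Nested Partitionings}\label{sec:nested}
This section proves the following offline statement.

\begin{lemma}\label{lem:nested}
There is an absolute constant $\delta\in(0,1)$ with the following property. Consider a sequence of $n$ requests with maximum $m$, and a finite set $\cB\subset[m,\infty)$. There are random sets of boundaries $P(B)$, $B\in\cB$, such that $P(B')\subseteq P(B)$ for $B'>B$, all blocks defined by $P(B)$ weigh at most $1.8B$, and
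\[\Exp|P(B)|\le N(B)-\delta F(B)+O(\log(n+1)).\]
\end{lemma}

\subsection{Construction}
\mypara{The Random Tree}
Choose $U\in[0,1)$ uniformly. Tile the real line with intervals of length $2^UW$, shifted uniformly at random. These are the \emph{roots}. Halving them repeatedly gives binary trees of intervals, called \emph{nodes}. The logarithms of the node lengths form a uniformly shifted progression of step $\ln2$, and nodes of length $t$ occur at rate $1/t$. Hence, for $t<W$, the expected number of nodes $(x,x+t)$ has density
\begin{equation}\label{eq:density}
\frac{dx\,dt}{t^2\ln2}.
\end{equation}
Left children and right children each contribute half of it. We ignore events of probability zero.

Let $r(x)$ be the boundary nearest to $x$. For every boundary $s$,
\begin{equation}\label{eq:round}
\min\{s,2x-s\}\le r(x)\le\max\{s,2x-s\}.
\end{equation}
The \emph{weight} of an interval $I=(x,y)$ is $\wt(I)=r(y)-r(x)$. This is the total weight of the requests whose midpoints lie in $I$. Consequently,
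\begin{equation}\label{eq:wt}
\wt(I)\le|I|+m,\qquad\text{and}\qquad \wt(I)\le2|I|\ \text{ if }\wt(I)>m.
\end{equation}

\mypara{Marks}
The following notions depend on $B\in\cB$. Whenever $B$ is fixed, we rescale so that $B=1$. An interval is \emph{heavy} if its weight exceeds $1.8$, and \emph{light} otherwise.

Among the partitionings into $N=N(1)$ blocks of weight at most $1$, fix one that minimizes the sum of the squared weights. Its $j$th block is $[s_j,s_{j+1}]$ and has weight $\ell_j$. Note that $\ell_j+\ell_{j+1}>1$. Block $j$ is \emph{anchored} if one of its requests leaves weight at most $\ell_j-0.8$ on either side within the block. The \emph{mark} $q_j$ is the midpoint of this request if the block is anchored, and the center of the block otherwise.

A point $x\in(s_j,q_j)$ has \emph{offset} $v=x-s_j$ and \emph{depth} $V=r(x)-s_j$. For $x\in(q_j,s_{j+1})$, both are measured from $s_{j+1}$ instead. We record three properties. Their mirror images hold as well.
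\begin{enumerate}
\item[(M1)] The distance from $q_j$ to either end of its block is at least $\min\{\ell_j/2,0.4\}$. It is at most $\ell_j/2+0.1\le0.6$, and also at most $\max\{0.5,\,0.2+m/2\}$.
\item[(M2)] Every point has $V\le2v$ and $V<0.8$. In an anchored block, $V\le0.2$.
\item[(M3)] If $y<s_j+0.4$, then the first mark after $y$, if there is one, is at most $\max\{s_j,2y-s_j\}+0.6$.
\end{enumerate}
For (M1), note that in an anchored block the distance lies in $[0.4,\ell_j-0.4]$ and is at most $0.2+m/2$. For (M2), only $V<0.8$ in an unanchored block needs an argument. If $V\ge0.8$ there, then $r(x)$ ends a request whose midpoint precedes the center, and this request would anchor the block. For (M3), let $q_i$ be the last mark before $y$. If $i<j$, then $s_{i+1}\le s_j$. Otherwise $q_i-s_i<0.4$, so $q_i$ is a center and $s_{i+1}=2q_i-s_i<2y-s_j$.

\mypara{Rotations}
For a non-root node $I$, let $I^*$ be the union of its sibling and the child of $I$ adjacent to that sibling. Call $I$ \emph{$B$-rotatable} if $I$ is heavy, $I^*$ is light, and the sibling of $I$ lies between two consecutive marks. Call $I$ \emph{rotatable} if this holds for some $B\in\cB$. Rotations for different values of $B$ do not interfere:

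\begin{lemma}\label{lem:rot}
Two rotatable nodes are never siblings, and never parent and child.
\end{lemma}
\begin{proof}
A rotatable node weighs strictly more than its sibling, which gives the first claim. Now let $I$ be $B$-rotatable, with $B=1$. By (M1), $|I|\le1.2$ and $|I|\le\max\{1,0.4+m\}$. A rotatable child would weigh more than $1.8m$. Then~\eqref{eq:wt} gives $|I|>1.8m$, so $m<2/3$. But now $\wt(I)\le\max\{1,0.4+m\}+m<1.8$, and $I$ is not heavy.
\end{proof}

We can thus replace all rotatable nodes $I$ by $I^*$ simultaneously. Each replacement is an ordinary tree rotation, so we again obtain binary trees of intervals. Let $P(B)$ consist of the points $r(z)$, where $z$ is an endpoint of a root or the split point of a node of the new trees that is heavy for $B$. These sets are nested. The maximal light nodes tile the line, so all blocks of $P(B)$ weigh at most $1.8B$.

\subsection{Analysis}
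Fix $B=1$. From now on, nodes are those of the original trees. A non-root node is \emph{regular} if it contains at least two marks and its sibling contains a mark. Regular nodes contain distinct sets of marks, and these sets form a laminar family. So there are at most $N-1$ regular nodes. A heavy node is \emph{faulty} if it is neither regular nor $B$-rotatable.

Every rotation replaces a node by a lighter one, and every $B$-rotatable node is replaced by a light one. Writing $G$ for the expected number of light regular nodes, we get
\begin{equation}\label{eq:count}
\Exp|P(B)|\le N-G+\Exp[\#\text{faulty nodes}]+O(1).
\end{equation}

We compare the faulty nodes with the light regular nodes point by point. A point is \emph{exposed} if its depth exceeds $0.4$. Its \emph{type} is $\tau=0.1$ if $V\le0.6$, and $\tau=0.2$ otherwise. By (M2), its block $j$ is not anchored, and
\begin{equation}\label{eq:exposed}
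0.2+2\tau<V\le0.4+2\tau,\qquad 0.1+\tau<V/2\le v<\ell_j/2\le0.5 .
\end{equation}
Put $\lambda_{0.1}=0.1705$ and $\lambda_{0.2}=0.2145$. Let $\Lambda$ be the integral of $\lambda_\tau/\ln2$ over all exposed points.

We abbreviate $\rng ab=\int_a^b dt/t^2=1/a-1/b$. For $\rho\ge\kappa>0$, the function $\rng{\rho}{2\rho-\kappa}$ increases up to $\rho=(1+1/\sqrt2)\kappa$, where it attains its maximum $(3-2\sqrt2)/\kappa$. In particular,
\begin{equation}\label{eq:calc}
\rng{\rho}{2\rho-1}\le\tfrac{15}{88}<\lambda_{0.1}\ \text{ for }1\le\rho\le1.6,
\qquad
\rng{\rho}{2\rho-0.8}<\lambda_{0.2}\ \text{ for }\rho\ge0.8 .
\end{equation}

\begin{lemma}\label{lem:loss}
The expected number of faulty nodes is at most $\Lambda+O(\log(n+1))$.
\end{lemma}
\begin{proof}
Heavy nodes meet $[0,W]$ and are longer than $0.8$, and $W\le n$. So they occur on $O(\log(n+1))$ levels. On each level, only $O(1)$ of them lack a parent contained in $(q_1,q_N)$. We disregard these.

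Let $I$ be any other faulty node. By (M2), an interval between two consecutive marks weighs less than $1.6$, so $I$ contains a mark. We charge $I$ or its parent to an exposed endpoint of the charged node.

\smallskip\noindent\textbf{Case 1:} $I=(x,y)$ contains exactly one mark $q_k$. Then $s_k-r(x)$ and $r(y)-s_{k+1}$ sum to more than $0.8$. By symmetry, assume that the first exceeds $0.4$. Then $x\in(q_{k-1},s_k)$ is exposed, and we charge $I$ to $x$. Let $v,V,\tau$ refer to $x$. We have $y<s_{k+1}+0.6$. If $\tau=0.1$, then $y$ has depth above $0.2$, so block $k+1$ is not anchored and $y<s_{k+1}+0.5$. For both types, $y-x<v+\ell_k+0.4+\tau$.

\smallskip\noindent\textbf{Case 2:} $I$ contains at least two marks. As $I$ is not regular, its sibling lies in some interval $(q_{k-1},q_k)$. As $I$ is not $B$-rotatable, $I^*$ is heavy. By symmetry, let the sibling be $(x,z)$ and $I=(z,y)$. Shift coordinates so that $s_k=0$. By (M1), the right end of $I^*$ satisfies
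\[z'=z+(z-x)/2<1.5q_k+0.3\le0.75\ell_k+0.45 .\]
By~\eqref{eq:round}, $r(z')\le\max\{\ell_k,\,0.5\ell_k+0.9\}\le1.4$. Hence $r(x)<-0.4$, and $x\in(q_{k-1},s_k)$ is exposed. We charge the parent $(x,y)$ to $x$. Its length is less than $2(v+q_k)\le2v+\ell_k+0.2$.

\smallskip
Distinct faulty nodes give distinct charged nodes. Every node $(x,y)$ charged to $x$ is heavy, so $r(y)>s_k-V+1.8>s_{k+1}$. Applying~\eqref{eq:round} with $s=s_{k+1}$, and then~\eqref{eq:exposed}, gives
\[y-x>0.9+\ell_k/2+v-V/2\ \ge\ \rho:=0.9+\ell_k/2+\max\{0,\,v-0.2-\tau\}.\]
The upper bounds on $y-x$ from both cases are at most $2\rho-(1.2-2\tau)$, and $\rho\le1.6$. By~\eqref{eq:calc}, the integral of $dt/t^2$ over the possible lengths is at most $\lambda_\tau$. The claim follows from~\eqref{eq:density}.
\end{proof}

\begin{lemma}\label{lem:gain}
$G\ge1.001\Lambda-O(1)$.
\end{lemma}
\begin{proof}
We disregard points within distance $5$ of $0$ or $W$. An exposed point $x\in(s_j,q_j)$ \emph{claims} all light regular nodes $(x,y)$ with $q_{j+1}<y<s_{j+2}+0.2$. Exposed points to the right of their mark claim nodes symmetrically. A node claimed by both endpoints is shared equally. By~\eqref{eq:density}, the expected share received at $x$ has a density, which we write as $\Gamma(x)/\ln2$. It suffices to show that $\Gamma(x)\ge0.1707$ for $\tau=0.1$ and $\Gamma(x)\ge0.2236$ for $\tau=0.2$.

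Shift coordinates so that $s_j=0$ and $x=v$. We have $\ell_{j+1}\ge V$. Otherwise, since $V<\ell_j$, moving $s_{j+1}$ to $r(x)$ would keep both weights at most $1$ and decrease the sum of squares. Put $D=s_{j+2}-x$ and $b=s_{j+2}-q_{j+1}$. Then $b>0.2$ by (M1), and~\eqref{eq:exposed} gives
\[0.6<v+V<D<1.9-\tau .\]
Consider a node $(x,x+t)$ with $D-b<t<D+0.2$. It contains $q_j$ and $q_{j+1}$, and the following hold.
\begin{itemize}
\item It is light if $t<D+\tau$, since then $r(x+t)<2+2\tau<V+1.8$ by~\eqref{eq:round}. If $D\le1.3$, it is always light, since then $s_{j+2}\le1.8$ and $r(x+t)<2.2$.
\item As a right child, it is regular if $t>v+0.6$, since its sibling then contains $q_{j-1}$.
\item As a left child, it is regular if $t>(D+0.6)/2$. This follows from (M3), applied to $s_{j+2}$, and from $D>0.6$.
\item It is shared only if $t<D-0.2$ and block $j+1$ is not anchored. Indeed, an exposed point lies in an unanchored block, more than $0.2$ from both ends.
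\end{itemize}
We distinguish three ranges of $D$.

\smallskip\noindent\textbf{Case 1:} $D\le1$. Left children contribute at least
\[\tfrac12\rng{(D+0.6)/2}{D+0.2}=\frac{D-0.2}{2(D+0.6)(D+0.2)}\ge\frac5{24},\]
where the inequality is equivalent to $(5D-3)(D-1)\le0$. If $\tau=0.2$, then $D>v+0.6$, and right children add at least $\frac12\rng{D}{D+0.2}\ge\frac1{12}$.

\smallskip\noindent\textbf{Case 2:} $1<D\le1.3$. By~\eqref{eq:calc} with $\rho=D+0.2$,
\[\Gamma(x)\ge\tfrac12\rng{D-0.2}{D+0.2}+\tfrac12\rng{1.1}{D+0.2}
=\tfrac1{2.2}-\rng{\rho}{2\rho-0.8}>0.24 .\]

\smallskip\noindent\textbf{Case 3:} $D>1.3$. Let $t_1=\max\{1.1,\,(D+0.9-\tau)/2\}$, which lies in $[D-0.5,D-0.2]$. Both regularity conditions hold for $t>t_1$. If block $j+1$ is not anchored, then $b=\ell_{j+1}/2\ge(D+v-1)/2$, and so $D-b\le t_1$. If it is anchored, then $b\ge0.4$ and nothing is shared, and we use $\rng{D-0.5}{D-0.4}\le\rng{D-0.4}{D-0.2}$. Either way, lengths below $D-0.2$ contribute at least $\frac12\rng{t_1}{D-0.2}$. Adding $\rng{D-0.2}{D+\tau}$, we obtain
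\[\Gamma(x)\ge\varphi(D):=\frac1{2t_1}+\frac1{2(D-0.2)}-\frac1{D+\tau}.\]
As long as $t_1=1.1$, the function $\varphi$ increases, because $\frac{D+\tau}{D-0.2}\le\frac{1.5}{1.1}<\sqrt2$. Afterwards it decreases, because
\[(D+\tau)^2\varphi'(D)=1-\Big(\frac{D+\tau}{D+0.9-\tau}\Big)^2-\frac12\Big(\frac{D+\tau}{D-0.2}\Big)^2
\le1-\Big(\frac{1.4}{2.1}\Big)^2-\frac12\Big(\frac{1.9}{1.6}\Big)^2<0 .\]
It remains to check the endpoints. For $\tau=0.1$, we have $\varphi(1.3)>0.19$ and $\varphi(1.8)=\frac1{2.6}+\frac1{3.2}-\frac1{1.9}>0.1707$. For $\tau=0.2$, we have $\varphi(1.3)>0.24$ and $\varphi(1.7)=\frac1{2.4}+\frac13-\frac1{1.9}>0.2236$.
\end{proof}

\begin{lemma}\label{lem:surplus}
$G\ge\delta_0F(1)-O(1)$ for an absolute constant $\delta_0\in(0,1)$.
\end{lemma}
\begin{proof}
In each block, pick a request containing the center. It also contains the mark. Let window $j$ extend from the picked request of block $j$ to that of block $j+1$, both included. A partitioning with bottleneck $1.7$ needs a different separator inside each window that weighs more than $1.7$. So at least $F(1)$ windows weigh at most $1.7$. All but $O(1)$ of them have distance at least $5$ from $0$ and $W$.

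Extend such a window within blocks $j$ and $j+1$, one request at a time, until it weighs more than $1.2$ or covers both blocks. Each added request weighs at most $0.5$. The result $[a,a']$ therefore has weight in $(1,1.7]$.

Consider right children $(x,y)$ with $a-0.025<x<a$ and $a'<y<a'+0.025$. They contain two marks and are light by~\eqref{eq:round}. Their siblings contain a mark. This follows from (M1) if $a'-a>1.2$. Otherwise $a=s_j$, and the mirror image of (M3) gives a mark within $0.625$ to the left of $x$. So these nodes are regular. By~\eqref{eq:density}, their expected number is at least a positive constant. A node of length at most $1.75$ contains $O(1)$ marks, so it is counted for $O(1)$ windows.
\end{proof}

Substituting Lemmas~\ref{lem:loss} and~\ref{lem:gain} into~\eqref{eq:count} gives $\Exp|P(B)|\le N-G/1001+O(\log(n+1))$. Together with Lemma~\ref{lem:surplus}, this proves Lemma~\ref{lem:nested}.

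\section{Partitioning with Arbitrary Weights}\label{sec:online}
Fix $\eta\in(0,0.01]$, and put $\beta=1.8(1+\eta)+\eta<2$ and $R=2/\eta$. The powers of $1+\eta$ are called \emph{scales}. Throughout this section, $B$ is the \emph{current scale}, that is, the smallest scale that is at least $\OPT$. It never decreases, and it satisfies $N(B)\le p$ and $W\le pB$. Let $J$ be the number of scales in $[B,RB]$. Asymptotic notation refers to $p\to\infty$ with $\eta$ fixed, and is uniform over all inputs and moments.

Our algorithm simulates a \emph{plan}, which may use slightly too many separators, and several \emph{guides}, which allow it to switch to a greedy partitioning.

\subsection{The Plan}
\begin{lemma}\label{lem:plan}
A set $\cP$ of boundaries can be maintained deterministically and online such that the following holds after each request. The current end belongs to $\cP$ and is its only new element, all blocks of $\cP$ weigh at most $1.8(1+\eta)B$, and
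\[|\cP|\le N(B)-\delta F(B)+o(p).\]
\end{lemma}
\begin{proof}
Let $K=\lceil\sqrt p\rceil$ and $Q=\ln p$. \emph{Tag} the boundary $0$, and tag a new end if it lies more than $\eta B$ beyond the last tagged boundary. The tagged boundaries cut the input into \emph{atoms}. An atom completed at scale $B_0$ has weight in $(\eta B_0,(1+\eta)B_0]$. Group the atoms into \emph{segments} of $K$ consecutive atoms. The set $\cP$ contains the current end and all tagged boundaries of the incomplete segment.

When a segment is completed, at scale $B_0$, apply Lemma~\ref{lem:nested} to its sequence of atoms. Take for $\cB$ the values $(1+\eta)C$ for all scales $C\in[B_0,QB_0]$, and fix an outcome as described below. The segment is \emph{young} while $B\le QB_0$. During that time it contributes its endpoints and its set $P((1+\eta)B)$ to $\cP$. Afterwards it is \emph{old}.

The old segments form a prefix of weight at most $pB/Q$. In this prefix, we merge adjacent blocks whenever together they weigh at most $B$. This leaves $O(p/Q)$ blocks. Every young segment but the first weighs at least $K\eta B/Q$, so there are $O(Q\sqrt p)$ young segments.

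We fix the outcomes by the method of conditional expectations. The \emph{deviation} of an outcome is the vector of the numbers $|P(\cdot)|-\Exp|P(\cdot)|$. It has $O(\log Q)$ entries, each $O(K)$ in absolute value. Its mean is zero. We can therefore choose an outcome whose deviation has nonpositive inner product with the total deviation of the earlier segments completed at the same scale. The squared norm of this total then grows by $O(K^2\log Q)$ per segment. So its norm is always $O(p^{3/4}\sqrt{Q\log Q})$. The young segments come from $O(\log Q)$ scales, and hence their total contribution exceeds its expectation by $o(p)$.

Finally, by (P2) and (P3), the values $N_{\rm seg}((1+\eta)B)$ of the young segments sum to at most $N(B)+O(Q\sqrt p)$. The same holds with $1.7B$ in place of $B$. Since $N(B)-\delta F(B)=(1-\delta)N(B)+\delta N(1.7B)$, Lemma~\ref{lem:nested} bounds the expectation by $N(B)-\delta F(B)+O(Q\sqrt p\log p)$.
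\end{proof}

\subsection{The Guides}
The algorithm will keep all its blocks at weight at most $\beta B$ (Lemma~\ref{lem:blocks}). Here we use this for earlier requests only.

The guide for a scale $C$ is \emph{started} by the first request after which $B\ge C/R$. It expires when $B>C$. Let $X_C$ be the coarsening of the input whose boundaries are $0$, the separators installed just before that request, and the ends of that request and of all later ones. Before that request, the scale was below $C/R$, so all blocks weighed less than $2C/R=\eta C$. By (P3),
\begin{equation}\label{eq:coarse}
N_{X_C}(A+\eta C)\le N(A)\qquad\text{for all }A\ge\OPT .
\end{equation}

Run $\textsc{Probe}(M)$ on $X_C$ with $M=1.7C$. Let $\nu$ be the current number of its blocks, let $g_1<\dots<g_{\nu-1}$ be its separators, and put $g_0=0$. Write $g^+$ for the boundary of $X_C$ following $g$. An index $1\le k\le\nu-2$ is \emph{bad} if $g_{k+1}-g_{k-1}^+>M$. The \emph{guide} consists of $g_{\nu-1}$ and all $g_k$ with $k$ bad. After the start, the only point that a request can add to the guide is the previous end. We call $(g_{k-1},g_k]$ \emph{zone} $k$, for $1\le k\le\nu-1$.

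The next two lemmas show that a guide is small on rigid inputs, and that it can replace the full greedy partitioning.

\begin{lemma}\label{lem:guide}
If the guide for $C$ has $d$ elements at some moment, then $d\le6F(C)+5$ from that moment on, as long as $B\le C$.
\end{lemma}
\begin{proof}
Bad indices stay bad as $X_C$ grows, so it suffices to bound their number at any one moment. Rescale so that $(1+\eta)C=1$. Then $M\ge5/3$. By~\eqref{eq:coarse}, $X_C$ has a partitioning into at most $N(C)$ blocks of weight at most $1$. Every zone contains one of its separators, since $g_k^+-g_{k-1}>M$. As $\nu\ge N(1.7C)$, at most $F(C)$ zones contain more than one.

So, for all but $6F(C)+4$ indices $k\le\nu-2$, the zones $i=k-2,\dots,k+3$ exist and contain exactly one such separator $o_i$ each. For these $k$,
\[g_{k-1}^+>g_{k-2}+M\ge o_{k-2}+M\ge o_k-2+M,
\qquad g_{k+1}<g_{k+2}^+-M\le o_{k+3}-M\le o_k+3-M .\]
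Thus $g_{k+1}-g_{k-1}^+<5-2M\le M$, and $k$ is not bad.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that the guide for $C$ is installed and all blocks weigh at most $\beta C$. Then some at most $\nu-1$ installed separators, the last of which is $g_{\nu-1}$, cut $[0,g_{\nu-1}]$ into blocks of weight at most $\beta C$.
\end{lemma}
\begin{proof}
All installed separators are boundaries of $X_C$. For each zone, select the last installed separator in it. If it has none, select the first installed separator to its right. Let $a<a'$ be consecutive among $0$ and the selected points, with $a'$ in zone $k+1$.

If $a\ge g_k$, then $a'-a\le M$. Assume that $a<g_k$. If zone $k$ has no installed separator, then $[a,a']$ is one of the current blocks. Otherwise $a$ is the last installed separator in zone $k$. Then $g_k$ is not installed, so $k$ is not bad, and $a'-a\le g_{k+1}-g_{k-1}^+\le M$.
\end{proof}

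\subsection{Algorithm}
The algorithm has a small constant $\gamma=\gamma(\eta)>0$, which we fix in the analysis. It updates the plan on every request. It may \emph{abandon} a guide for good. A guide is \emph{live} if it has started and has neither expired nor been abandoned. At most $J$ guides are live at a time.

\mypara{Normal Step}
On a request, the \emph{available} points are $0$, the installed separators and the new end. The following points other than $0$ are \emph{wanted}:
\begin{itemize}
\item for each $y\in\cP$, its \emph{left proxy}, which is the last available point at or before $y$;
\item for each $y\in\cP$ that is more than $\eta B$ from its left proxy, its \emph{right proxy}, which is the first available point after $y$;
\item the elements of all live guides.
\end{itemize}
If at most $p-1$ points are wanted, they become the installed separators. Otherwise there is an \emph{overflow}, and we use the first applicable rule:
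\begin{enumerate}
\item[(a)] If a live guide has more than $\gamma p$ elements, abandon it and try again.
\item[(b)] If the guide for $B$ has been abandoned, abandon a largest live guide and try again.
\item[(c)] Start a \emph{greedy phase} at scale $C=B$ with this request.
\end{enumerate}

\mypara{Greedy Phase}
Abandon all guides other than that for $C$, including those that start during the phase. The guide for $C$, updated with the current request, is installed. \emph{Protect} the separators given by Lemma~\ref{lem:chain}. Handle the current request, and each further request after which $\OPT\le1.25C$, as follows:
\begin{enumerate}
\item[(i)] If $\textsc{Probe}(1.7C)$ on $X_C$ opens a new block with this request, protect the separator at the previous end. Otherwise remove that separator, if it is installed.
\item[(ii)] If fewer than $p-1$ separators are protected, install a separator at the new end. If all $p-1$ separators are in use, first remove an unprotected one.
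\end{enumerate}
The first request after which $\OPT>1.25C$ ends the phase and is handled by a normal step.

\subsection{Analysis}
We first bound the block weights. Then we exclude the only way in which the algorithm could get stuck, namely that rule~(b) finds no live guide.

\begin{lemma}\label{lem:blocks}
The separator to be protected in (i) is always installed. After each request, all blocks weigh at most $\beta B$.
\end{lemma}
\begin{proof}
We use induction over the requests. In a greedy phase, at most $\nu-1$ separators are protected. By~\eqref{eq:coarse}, $\nu\le p$ as long as $\OPT\le1.69C$. If the previous end is not installed, then $p-1$ separators are protected, so $\nu=p$ and \textsc{Probe} opens no new block. This proves the first claim. The protected separators give blocks of weight at most $\beta C$.

Next consider a normal step. Two consecutive available points enclose an existing block or the new request, unless the previous end is not installed. This exception occurs only directly after a greedy phase that ended with $\nu=p$. By (P1) and~\eqref{eq:coarse}, the last block then weighed at most $(1.25+\eta)C\le1.26C$. If \textsc{Probe} adds the new request to this block, the result weighs at most $1.7C$. Otherwise $\OPT>1.69C$, and the result weighs at most $(1+1.26/1.69)\OPT<\beta B$. So consecutive available points are always within distance $\beta B$.

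Now let $a<a'$ be consecutive among $0$ and the wanted points. Let $y<a'\le y'$ be consecutive in $\cP\cup\{0\}$. If $y\le a+\eta B$, then $a'-a\le y'-y+\eta B\le\beta B$. Otherwise $a$ is the left proxy of $y$, and the right proxy of $y$ is wanted and equals $a'$. Then $a$ and $a'$ are consecutive available points.
\end{proof}

An input that is rigid at one scale is far from rigid on a long range of later scales:

\begin{lemma}\label{lem:slack}
Let $p$ be large, and suppose that $N(1.7B_*)\ge0.9p$ at a moment when the current scale is $B_*$. Then $F(B)\ge p/(40R)$ at all later moments with $1.25B_*\le B\le2RB_*$.
\end{lemma}
\begin{proof}
Let $Y$ be the input at that moment. By (P2), $F(B)\ge F_Y(B)-1$.

If $B\le1.7B_*$, then $N_Y(B)\ge0.9p$. Also $1.7B>2B_*$, so pairing the blocks of an optimal partitioning gives $N_Y(1.7B)\le\lceil p/2\rceil$. The claim follows.

If $B>1.7B_*$, then all requests of $Y$ weigh less than $0.6B$. So all blocks of $\textsc{Probe}(1.7B)$ on $Y$, except the last, weigh more than $1.1B$. The weight $W_Y$ of $Y$ is at least $\lfloor0.45p\rfloor\cdot1.7B_*\ge0.75pB_*$. Hence
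\[F_Y(B)\ge\frac{W_Y}{B}-\frac{W_Y}{1.1B}-1\ge\frac{0.75p}{22R}-1 .\qedhere\]
\end{proof}

\begin{lemma}\label{lem:live}
If $\gamma$ is small enough and $p$ is large enough, then rule~(b) always finds a live guide.
\end{lemma}
\begin{proof}
Let $Z$ be the number of wanted right proxies. A new point of $\cP$ is its own left proxy, and normal steps preserve left proxies. So only a greedy phase can make $Z$ positive.

Suppose that a phase starts at scale $C$ with $Z=0$, and let $\Delta=p-N(1.7C)$ at that moment. As $\nu\ge N(1.7C)$, the phase protects at most $\Delta$ further separators. Apart from its first request, it removes a separator from before the phase only when it protects a new one. It therefore leaves $O(\Delta+1)$ blocks that did not exist before. Every right proxy wanted afterwards is the right end of one of these blocks. Moreover, every planned point is within $\beta C<\eta RC$ of its left proxy. Until the next phase, we thus have
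\begin{equation}\label{eq:Z}
Z=O(\Delta+1),\qquad\text{and}\qquad Z=0\ \text{ once }B\ge RC .
\end{equation}

Call an overflow \emph{critical} if rule~(a) does not apply. At a critical overflow, Lemma~\ref{lem:plan} gives $p\le N(B)-\delta F(B)+o(p)+J\gamma p+Z$. Since $N(B)\le p$ and $\delta<1$, for large $p$ this implies
\begin{equation}\label{eq:crit}
F(B)\le p-N(1.7B)\le(2J\gamma p+Z)/\delta .
\end{equation}

We group the critical overflows into \emph{episodes}. An episode starts with a critical overflow outside all earlier episodes, say at scale $B_*$, and lasts while $B\le2RB_*$. We show by induction that two things hold at its start: $Z=0$, and no guide for a scale at least $B_*$ has been abandoned except by rule~(a). Both are clear for the first episode.

Consider an episode that starts in this way. For small $\gamma$, inequality~\eqref{eq:crit} gives $N(1.7B_*)\ge0.9p$, so Lemma~\ref{lem:slack} applies. Up to the first greedy phase of the episode, $Z=0$. If there is such a phase, it has $\Delta\le2J\gamma p/\delta$ by~\eqref{eq:crit}, so $Z=O(\gamma p+1)$ after it. We choose $\gamma$ so small that in both situations the right-hand side of~\eqref{eq:crit} is below $p/(40R)$. By Lemma~\ref{lem:slack}, the episode then has no critical overflow at a scale $B\ge1.25B_*$.

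In particular, a greedy phase of the episode has $C<1.25B_*$, and no critical overflow of the episode follows it. During the phase, $B<1.25(1+\eta)C<2B_*$. So all guides abandoned by rule~(b) or by the phase belong to scales below $2RB_*$. By~\eqref{eq:Z}, $Z=0$ once $B>2RB_*$. This establishes the induction hypothesis for the next episode.

It remains to examine rule~(b) within the episode. It is used only with $Z=0$, at scales $B=(1+\eta)^iB_*<1.25B_*$, so $i=O(1)$. Put $d_i=(\delta/(7J))^i\gamma p$. We claim that at such a scale the rule finds a guide with at least $d_{i+1}$ elements. The guide for $B$ was abandoned by rule~(a), or by rule~(b) at a smaller scale of this episode. By induction on $i$, it had at least $d_i$ elements at that time. Lemma~\ref{lem:guide} gives $F(B)\ge(d_i-5)/6$. Since there is an overflow, the live guides together have at least
\[p-|\cP|\ge\delta F(B)-o(p)\ge\delta d_i/7\]
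elements, where we used $d_i=\Omega(p)$. The largest one has at least $d_{i+1}>0$ elements.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a $p_0$ such that, for all $p\ge p_0$, \textsc{Part} with arbitrary weights has a deterministic $(1.8+\varepsilon)$-competitive preemptive online algorithm.
\end{theorem}
\begin{proof}
Take $\eta=\min\{0.01,\varepsilon/5\}$. Each retry of a normal step abandons a guide, so by Lemma~\ref{lem:live} every request is handled. The algorithm inserts separators only at the current end and never holds more than $p-1$ of them. By Lemma~\ref{lem:blocks}, its blocks weigh at most $\beta(1+\eta)\OPT\le(1.8+5\eta)\OPT$.
\end{proof}

\section{Partitioning Flows}\label{sec:flow}
As in~\cite{bdns13,b20}, we place separators at geometrically spaced times and merge blocks along a binary tree. Instead of prescribing an order of removals, we remove each separator as early as possible and count the survivors level by level.

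\begin{theorem}\label{thm:flow}
\textsc{Flow} has a deterministic algorithm with competitive ratio $\ln4+O(\log p/p)$.
\end{theorem}
\begin{proof}
We may assume that $p$ is large. For a small $h>0$, put $\theta=1-e^{-h}\ge he^{-h}$, and choose the integer $k$ with $1\le2^kh<2$. The \emph{cells} of level $j\in\{0,\dots,k\}$ are the intervals $[e^{i2^jh},e^{(i+1)2^jh}]$, $i\in\mathbb Z$.

We assign an interval $I(x)$ to each point $x=e^{ih}$. If $2^k$ divides $i$, then $I(x)=[0,xe^{2^kh}]$. Otherwise $x$ splits a cell of some level $j\ge1$ into two cells of level $j-1$. We let $I(x)$ be this cell and say that $x$ has level $j$. In this case $|I(x)|=2x\sinh(2^{j-1}h)$. The intervals $I(x)$ form a binary tree whose leaves are the cells of level $0$.

We place a separator at time $x$ and remove it at time $|I(x)|/\theta$. Separators that would be removed by time $t_0$ are never placed. At time $T\ge t_0$, each block lies in an interval $I(x)$ of length at most $\theta T$, or in the intersection of a leaf with $[0,T]$. Either way, its length is at most $\theta T$. The competitive ratio is therefore at most $p\theta\le ph$.

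If $x$ is installed at time $T$, then $0\le\ln T-\ln x\le\ln(|I(x)|/(\theta x))$. For $x$ of level $j$, the inequality $\sinh y\le ye^{y^2/6}$ bounds the right-hand side by $j\ln2+h+(2^jh)^2/24$. The logarithms of the points of level $j$ are $2^jh$ apart. For the points with $2^k\mid i$, the right-hand side is at most $2+\ln(1/\theta)$, and the logarithms are at least $1$ apart. Hence the number of installed separators is at most
\[\sum_{j=1}^k\Big(\frac{j\ln2}{2^jh}+\frac1{2^j}+\frac{2^jh}{24}+1\Big)+3+\ln\frac1\theta
\ \le\ \frac{\ln4}{h}+O\Big(\log\frac1h\Big).\]
This is at most $p-1$ for $h=\ln4/(p-c\ln p)$ with a large enough constant $c$. Then $ph=\ln4+O(\log p/p)$.
\end{proof}

\mypara{Open Problems}
What is the optimal deterministic ratio for \textsc{Part} as $p\to\infty$? And can a ratio below $2$ be achieved with arbitrary weights for every $p\ge3$?

\end{document}
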